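# Overfitting to a Streaming Negative Cache: Error Floors and a Refresh Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual encoders can be trained by sampling negatives from a queue that holds $c$ document embeddings and replaces $b$ of them per step. Assuming bounded Lipschitz encoders and smooth per-query losses, Lindgren, Reddi, Guo and Kumar (2021) bound the resulting floor on the squared gradient norm by $O(1/c^2)$. We show that this bound is false under those assumptions: the parameters can memorize the queue, and the algorithm can stall at a constant gradient norm.

We then determine the worst-case floor for small constant step sizes and bounded inverse temperature. If the probability that weights each update is kept to $B$ bits, with $B$ at least logarithmic, the floor is $\min\{1,B/b\}$ up to a logarithm. Without the weight it is $\Theta(1/b^2)$. Finally, for SGD with one unweighted negative per step, we find a sharp threshold over all streaming samplers. Let $h$ be the largest ratio of a document's query-averaged softmax probability to the uniform probability. If $b<h$, every sampler with capacity $o(\sqrt T)$ can be made to stall for $T$ steps of size $T^{-1/2}$. If $b>h$, a cache of size logarithmic in $T$ attains the SGD rate. Our hard instances have smooth losses, but the curvature of their individual scores is not uniformly bounded.

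## 1 Introduction

Training a retrieval model with the softmax loss requires negatives drawn from a distribution over the whole corpus. Since embedding the corpus at every step is too expensive, many systems keep recent embeddings in a queue [7, 8, 19]. The hope is that a queue of size $c$ provides the accuracy of $c$ negatives for the price of $b\ll c$ new embeddings per step.

Lindgren et al. [8] formalize this hope. Let $k=c/b$ be the lifetime of an entry. Their Theorem 5 states that, with a step size of order $T^{-1/2}$, their streaming algorithm satisfies

$$\mathrm{Err}_T:=\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2=O\Big(\frac1{\sqrt T}+\frac{k^2}{T}+\frac1{c^2}\Big).\tag{1}$$

The second term accounts for stale embeddings. The third, which we call the *floor*, accounts for subsampling the corpus.

The proof of (1) bounds the subsampling bias at a fixed parameter vector and applies that bound at $\theta_t$. But $\theta_t$ was trained on entries that are still in the cache. We show that this dependence changes the answer.

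**Main Contributions:**

- We refute (1) under its stated assumptions. On a two-parameter instance, the gradient norm stays above a constant even though no cached embedding is stale (Theorem 1).
- We trace the failure to the factor $1-\hat p$ that weights each update. For small steps and bounded inverse temperature, the worst-case floor is $\min\{1,B/b\}$ up to a logarithm when $\hat p$ has $B\gtrsim\log(cT)$ bits. It is $\Theta(1/b^2)$ when the factor is removed (Theorems 2 and 3).
- We prove a lower bound for SGD with one unweighted negative, under every eviction and selection rule. If $b$ is below the *hubness* $h$, and the capacity is small compared with the inverse step size, SGD can stall (Theorem 4).
- We show that this threshold is exact. For $b>h$, keeping each entry's sampling noise between steps gives the rate $T^{-1/2}$ with a cache of size $O(\log T)$, where (1) asks for $T^{1/4}$ (Theorem 5).

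## 2 Background

### 2.1 Dual Encoders and the Loss

There are $m$ documents $z_j$ and $n$ queries $q_i$, and query $i$ has positive document $y_i$. At inverse temperature $\beta$, define

$$\ell_{ij}(\theta)=\beta\,\phi_Q(q_i;\theta)\cdot\phi_D(z_j;\theta),\qquad p_{ij}=\frac{e^{\ell_{ij}}}{\sum_{j'}e^{\ell_{ij'}}},\qquad \mathcal L_i=-\log p_{iy_i}.$$

Let $\mathcal L=\frac1n\sum_i\mathcal L_i$ and $\Delta=\mathcal L(\theta_0)-\inf\mathcal L$. We use the assumptions of [8] throughout.

**Assumption 1.** *Both encoders are $L$-Lipschitz in $\theta$ and have outputs of norm at most 1. Every logit satisfies $\|\nabla\ell_{ij}\|\le\beta M$. Every $\nabla\mathcal L_i$ is $S$-Lipschitz.*

Write $G=2\beta M$. The letter $C$ denotes a sufficiently large absolute constant, and $T\ge2$.

An instance is *regular* if its encoders are infinitely differentiable and $\beta L,\beta M,S,\Delta$ are bounded by absolute constants. A method *stalls at level $\lambda$* if, with probability at least $1/2$, it has $\|\nabla\mathcal L(\theta_t)\|^2\ge\lambda$ for all $t\le T$. This implies $\mathrm{Err}_T\ge\lambda/2$.

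### 2.2 Training with a Streaming Cache

Fix integers $b\ge1$ and $k\ge2$, and let $c=kb$. In the notation of [8], $c=\alpha m$ and $k=1/\rho$.

*Cohort* $s$ consists of $b$ independent uniform documents, embedded at $\theta_{\max(s,0)}$. At step $t$, the cache is the multiset formed by cohorts $t-k+1,\dots,t$.

Algorithm 2 of [8] draws a uniform query $i$ and computes logits $\tilde\ell_a$ from the cached embeddings. Entries that do not hold $y_i$ are *eligible*. Using fresh Gumbel noise, it selects an eligible entry $a$ with probability proportional to $e^{\tilde\ell_a}$. If that entry holds document $J$, the update is

$$\theta_{t+1}=\theta_t-\eta g_t,\qquad g_t=\omega_t\big(\nabla\ell_{iJ}(\theta_t)-\nabla\ell_{iy_i}(\theta_t)\big).\tag{2}$$

If no entry is eligible, we set $g_t=0$. The weight is computed from

$$\hat p=\frac{e^{\ell_{iy_i}}}{e^{\ell_{iy_i}}+\hat Z},\qquad \hat Z=\frac mc\sum_{a\text{ eligible}}e^{\tilde\ell_a}.$$

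We compare three versions.

1. **Exact weight:** $\omega_t=1-\hat p$. This is the algorithm of [8].
2. **$B$-bit weight:** the same, after $\log\hat p$ is rounded down to a multiple of $2^{-B}$. All other arithmetic is exact.
3. **Unit weight:** $\omega_t=1$ and all entries are eligible, as in the full-cache algorithm of [8].

### 2.3 Related Work

Rawat et al. [15] bound the bias of sampled softmax at fixed parameters. Monath et al. [11, 12] address stale embeddings. SogCLR [21] and EMC² [20] replace the cache by per-query state. EMC² attains the rate $T^{-1/2}$, assuming smooth individual scores, with a leading constant polynomial in $n$, $m$ and $e^\beta$. The leading constant in Theorem 5 has none of these factors. We know of no earlier counterexample to (1).

The cost of reusing samples is well studied elsewhere. Agarwal et al. [1] analyze repeated batches for convex losses, and [2, 16, 18] construct convex problems on which gradient methods overfit. Storing the sample in the iterate is an idea from that literature; see in particular [16]. Those methods take gradients on the samples they overfit. Here each step differentiates one negative, and the rest of the cache leaks through a scalar. Theorem 2 adapts the majority attack of Blum and Hardt [4] and the compression arguments of [5, 9] to a moving cache.

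The sampler in Theorem 5 applies the soft local times of Popov and Teixeira [14]; see also Poisson races [10] and the reuse of clocks in [6]. That mechanism is not new. We add its analysis for expiring cohorts with stale embeddings, and a matching optimization lower bound. The problem of selecting a single sample from fresh proposals is treated in [3, 17].

## 3 The Floor of the Streaming Cache

### 3.1 Theoretical Results

In this section, upper bounds on $\mathrm{Err}_T$ hide constants depending on $\beta,L,M,S$. Lower bounds hide only absolute constants.

**Theorem 1.** *Suppose $\eta\log T\le1/C$. There is a regular instance with $\beta=1$, one query, two parameters and $m=O(cT)$ documents on which the exact-weight algorithm stalls at level $\Omega(1)$. On the stalling event constructed in the proof, every cached embedding equals the current embedding. The loss does not depend on $\eta$, and $\Delta=\Theta(1)$.*

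The last sentence allows us to use the step size prescribed in [8], which is then $\Theta(T^{-1/2})$. For $k=2$ and $c\ge T^{1/4}$, bound (1) predicts $O(T^{-1/2})$, whereas $\mathrm{Err}_T=\Omega(1)$. Thus (1) fails even when half of the cache is replaced at every step.

The instance reads the cache from the digits of $\hat p$. The next result shows how much can be read from fewer digits.

**Theorem 2.** *Let $B\ge C\log(cT)$ and use the $B$-bit weight.*

*(a) On every instance,*
$$\mathrm{Err}_T=O\Big(\frac1{\eta T}+\eta+\eta^2k^2+\min\Big\{1,\frac Bb\Big\}\Big).$$

*(b) If $\eta c\log T\le1/C$, there is a regular instance with $\beta=4$ and an exponentially large corpus on which the algorithm stalls at level*
$$\Omega\Big(\min\Big\{1,\frac{B}{b\log(cT)}\Big\}\Big).$$

Removing the weight closes this leak. A smaller bias remains, because about a $1/b$ fraction of the steps select a negative that was used before.

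**Theorem 3.** *(a) With unit weight, on every instance,*
$$\mathrm{Err}_T=O\Big(\frac1{\eta T}+\eta+\eta^2k^2+\frac1{b^2}\Big).$$

*(b) If $\eta k\log T\le1/C$, there is a regular instance with $\beta=1$, one query and logit Hessians of norm $O(b/\eta)$ on which all three versions stall at level $\Omega(1/b^2)$. The same holds with the true weight $1-p_{iy_i}$.*

### 3.2 Discussion

Take $\eta=T^{-1/2}$ and $2\le k\le T^{1/4}$. Bound (1) would give the SGD rate with $b=1$ and $c\approx T^{1/4}$. By Theorem 3, the unit-weight version guarantees this rate exactly when $b=\Omega(T^{1/4})$. Each step must therefore embed as many documents, up to a constant, as the whole cache was supposed to hold.

The hard instances depend on $\eta$ and $T$. They use the fact that Assumption 1 bounds the curvature of each loss but not of each score. We make no claim against (1) when all scores are uniformly smooth. Our examples also do not concern the full-cache results or the experiments of [8].

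## 4 Arbitrary Streaming Samplers

We now ask how small $b$ can be if the sampler may be redesigned. Define the *peakedness* and the *hubness* of an instance by

$$\kappa=\sup_{\theta,i,j}m\,p_{ij}(\theta),\qquad h=\sup_{\theta,j}\frac1n\sum_i m\,p_{ij}(\theta).$$

Then $1\le h\le\kappa\le e^{2\beta}$. These can be far apart. If queries and documents are spread evenly over many well-separated topics, $\kappa$ is about the number of topics and $h$ is about 1.

A *streaming sampler* with rate $b$ and capacity $c$ starts with at most $c$ independent uniform documents. At each step it receives either exactly $b$ or $\mathrm{Poisson}(b)$ new ones. It returns one document that it holds and retains at most $c$. Its choices are arbitrary and may use complete knowledge of the instance. The returned document is used in (2) with $\omega_t=1$.

**Theorem 4.** *Let $1\le b<h$ and $\zeta=1-b/h$, and suppose $\eta(c+\log T)\le\zeta/C$. There is a regular instance with peakedness and hubness at most $h$, and $\beta=O(\log(hT/\zeta))$, on which every streaming sampler with rate $b$ and capacity $c$ stalls at level $\Omega(\zeta^2)$.*

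Above the threshold, it suffices to draw each entry's noise once and carry it forward.

**Algorithm 1: Persistent-Clock Cache**

> A cohort consists of $\mathrm{Poisson}(b)$ uniform documents, each with an independent clock $U_a\sim\mathrm{Unif}[0,1]$. Start with $k$ cohorts embedded at $\theta_0$. At step $t$:
>
> 1. Draw a query and compute $w_a=e^{\tilde\ell_a}$ for every entry.
> 2. Let $\tau=\min_aU_a/w_a$, and let $J$ be the document of the minimizing entry.
> 3. Remove that entry, and set $U_a\leftarrow U_a-\tau w_a$ for all others.
> 4. Apply (2) with $\omega_t=1$. If the cache was empty, skip steps 2–4.
> 5. Drop the oldest cohort and add a new one, embedded at $\theta_{t+1}$.

**Theorem 5.** *Suppose the peakedness and hubness are at most $\kappa$ and $h$. Put $c=kb$, $\varepsilon=\beta LG\eta k$, $\bar\kappa=e^{2\varepsilon}\kappa$ and $\bar h=e^{2\varepsilon}h$. If $b>\bar h$, Algorithm 1 satisfies*

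$$\mathrm{Err}_T\le\frac{2\Delta}{\eta T}+\eta SG^2+4G^2\varepsilon^2+G^2\,Tb\,\exp\Big(-\frac c{\bar\kappa}\Big(1-\sqrt{\bar h/b}\Big)^2\Big).$$

To compare the two theorems, fix $b\ge1$ and $h\le\kappa$, take $\eta=T^{-1/2}$, and let $T$ grow over regular instances.

- If $b<h$, every sampler with capacity $o(\sqrt T)$ has worst-case error bounded away from zero.
- If $b>h$, take the least $k$ for which $c\ge2\kappa\log T/(1-\sqrt{h/b})^2$. Then $\varepsilon=O(T^{-1/2}\log T)$ and the last term is $T^{-1+o(1)}$, so $\mathrm{Err}_T=O(T^{-1/2})$.

Algorithm 1 stores one extra scalar per entry. By a Poisson tail bound, its cache ever exceeds $2c$ entries with probability at most $Te^{-c/3}$. Enlarging $c$ by a constant factor therefore gives the same rate under a hard capacity limit.

## 5 Conclusion

Under the assumptions of [8], the worst-case floor of the streaming cache is governed by the number of new documents per step and the precision of the weight. For unweighted single-negative SGD, a different sampler removes the floor once that number exceeds the hubness, and no sampler of capacity $o(\sqrt T)$ does so below it. We leave open the logarithmic gap in Theorem 2 and the exact dependence of the floor on the curvature of the scores.

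# Appendix

## 6 Common Lemmas

### 6.1 Tools for the upper bounds

All our updates satisfy $\|g_t\|\le G$. The following descent bound is standard.

**Lemma 6.** *Let $\theta_t$ be measurable with respect to $\mathcal F_t$, and let $e_t=\mathbb E[g_t\mid\mathcal F_t]-\nabla\mathcal L(\theta_t)$. Then*
$$\mathrm{Err}_T\le\frac{2\Delta}{\eta T}+\eta SG^2+\frac1T\sum_{t<T}\mathbb E\|e_t\|^2.$$

*Proof.* Smoothness and the inequality $-v\cdot(v+e)\le\frac12(\|e\|^2-\|v\|^2)$ give
$$\mathbb E\mathcal L(\theta_{t+1})\le\mathbb E\Big[\mathcal L(\theta_t)-\tfrac\eta2\|\nabla\mathcal L(\theta_t)\|^2+\tfrac\eta2\|e_t\|^2\Big]+\tfrac12\eta^2SG^2.$$
Sum over $t$. ∎

A cached logit is within $\varepsilon=\beta LG\eta k$ of its current value. Such a perturbation changes each softmax probability by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$. It therefore changes the distribution by at most $2(1-e^{-2\varepsilon})\le4\varepsilon$ in $\ell_1$ norm. We call this the *staleness bound*.

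### 6.2 The hard instances

All queries share one positive $y$. Let $\mathcal N$ be the set of other documents. Write $\theta=(x,u)$ with $x\in\mathbb R$, and start at $\theta_0=0$.

Fix a smooth $f_0$ with $f_0(0)=0$ and $0\le f_0'\le1$, such that $f_0'=1$ on $[-1,1]$ and $f_0'=0$ outside $[-2,2]$. Let $f=\gamma f_0$, where $0<\gamma\le1/24$.

Call smooth functions $\psi_j$ *admissible* if $|\psi_j|\le1/4$ and their gradients are bounded by an absolute constant. Given these and constants $a_{ij}$, put $Z_i=\sum_{j\in\mathcal N}e^{a_{ij}}$ and

$$\ell_{ij}=a_{ij}+\psi_j(\theta)\quad(j\in\mathcal N),\qquad \ell_{iy}=f(x)+\log\Big(\frac1{Z_i}\sum_{j\in\mathcal N}e^{\ell_{ij}}\Big).\tag{3}$$

Then $|\ell_{iy}|\le1$, and
$$\mathcal L_i(\theta)=\log\big(1+Z_ie^{-f(x)}\big)$$
regardless of the $\psi_j$. We always have $Z_i\ge2$. Hence $S=O(1)$, $\gamma/2\le\Delta\le2\gamma$, and

$$\|\nabla\mathcal L(\theta)\|\ge\gamma/2\quad\text{whenever }|x|\le1.\tag{4}$$

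For one query, take $\phi_Q=1$ and $\phi_D(z_j)=\ell_{1j}/\beta$, where $\beta\ge\sup|\ell_{1j}|$. This is a regular instance.

Let $\pi_i(\theta)$ be the softmax distribution restricted to $\mathcal N$. For $J\in\mathcal N$,

$$\nabla\ell_{iJ}-\nabla\ell_{iy}=\nabla\psi_J-\sum_{j\in\mathcal N}\pi_{ij}(\theta)\nabla\psi_j-f'(x)\,\mathbf e_x.\tag{5}$$

A run is *clean* if $y$ never enters the cache. This fails with probability at most $(c+bT)/m$. Conditioned on a clean run, the arriving documents are independent and uniform on $\mathcal N$. If in addition all logits lie in $[-1,1]$, every weight we consider is at least $1-e^2/m$.

Each construction designates a set $K_t\subseteq\mathcal N$ of *marked* documents, which push $x$ uphill when selected. Write $\pi^t=\pi_{i_t}(\theta_t)$ and
$$Y_t=\mathbf 1\{J_t\in K_t\}-\pi^t(K_t).$$
Exact sampling from $\pi^t$ would give $Y_t$ mean zero. Divide time into consecutive *windows* of $W$ steps.

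**Lemma 7.** *Let $\gamma\le\nu\le1$ and $\eta(1+4\nu W)\le1$. Suppose that, whenever $t<T$ and $|x_0|,\dots,|x_t|\le1$,*

$$x_{t+1}=x_t+\eta\omega_t(\gamma-\chi_tY_t),\tag{6}$$

*where $\omega_t\in[1-\gamma,1]$, $Y_t\in[-\nu,1]$ and $\chi_t\in\{0,1\}$. Suppose $\chi_t=0$ if $x_t\le0$, and $\chi_t=1$ if $x_t\ge\eta$. If $\sum Y_t\ge2\gamma W$ on every complete window, then $|x_t|\le1$ for all $t\le T$.*

*Proof.* We argue up to a possible first exit from $[-1,1]$. Increments lie in $[-\eta,2\nu\eta]$ and are positive when $x_t\le0$. Thus $x_t\ge-\eta$.

If $x_t\ge\eta$ at every step of a complete window, the net change over it is at most $\eta\sum(2\gamma-Y_t)\le0$. Otherwise the window ends at a value at most $\eta+2\nu\eta W$. By induction, every window starts at or below that value. Hence $x_t\le\eta+4\nu\eta W\le1$ throughout, and no exit occurs. ∎

By (4), the conclusion of Lemma 7 gives squared gradient norm at least $\gamma^2/4$ at every step.

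## 7 Proof of Theorem 1

We first show that one coordinate can record the whole history. Let $\pi_i^0=(e^{a_{ij}}/Z_i)_{j\in\mathcal N}$.

**Lemma 8.** *Use the exact or the $B$-bit weight. Suppose $|\mathcal N|\ge2$ and no two vectors $\pi_i^0$ become proportional when the same coordinate is deleted from both. Let $K_t$ be any function of $(x_s,i_s,\omega_s,J_s)_{s<t}$. There are admissible $\psi_j$ on $\mathbb R^2$ such that, on every clean run and for all $t\le T$,*
$$\psi_j(\theta_t)=0,\qquad\partial_x\psi_j(\theta_t)=\mathbf 1\{x_t>0\}\,\mathbf 1\{j\in K_t\}.$$
*In particular, (6) holds with $\chi_t=\mathbf 1\{x_t>0\}$ whenever $|x_t|\le1$.*

*Proof.* We build the tree of possible histories to depth $T$. Each node $v$ receives a point $\theta_v$, and the root receives 0. At $\theta_v$ we prescribe $\psi_j=0$, the stated $x$-derivatives, and $\partial_u\psi_j=d_j$. The vector $d\in[-1,1]^{\mathcal N}$ is chosen separately for each node.

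The children of $v$ are the triples $(i,\omega,J)$ that some cache of negatives can produce at $\theta_v$. There are finitely many, and they do not depend on $d$. By (5), the child's $u$-coordinate is
$$u_v-\eta\,\omega(\mathbf e_J-\pi_i^0)\cdot d.$$

The vectors $\omega(\mathbf e_J-\pi_i^0)$ are nonzero and distinct. Indeed, the unique positive coordinate identifies $J$, and the other coordinates identify first $i$ and then $\omega$. Choosing $d$ outside finitely many hyperplanes therefore makes the children's $u$-coordinates differ from each other and from those of all nodes already placed. At leaves, take $d=0$.

We now have finitely many distinct points, each with prescribed gradients $\mathbf v_{v,j}$ of norm at most $\sqrt2$. Fix a smooth $\Phi:\mathbb R^2\to[0,1]$, supported in the unit ball and equal to 1 near 0. Set
$$\psi_j(\theta)=\sum_v\Phi\big((\theta-\theta_v)/\varrho\big)\;\mathbf v_{v,j}\cdot(\theta-\theta_v).$$
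For small $\varrho$ the supports are disjoint. Then $|\psi_j|\le\sqrt2\varrho$, and the gradients are bounded independently of $\varrho$. By induction on $t$, every clean run follows the tree. ∎

*Proof of Theorem 1.* Take one query, $\beta=1$, $\gamma=1/24$ and $m=\lceil CcT\rceil$. Choose $a_j\in[-1/4,0]$ so that the numbers $e^{a_j}$ are linearly independent over $\mathbb Q$.

When the $\psi_j$ vanish at all iterates, $x_t$ and $\omega_t$ determine $\hat Z$. By linear independence, $\hat Z$ determines the multiset of cached documents. We may therefore apply Lemma 8 with $K_0=\emptyset$ and with $K_t$ the set of documents in the cache at step $t-1$. On a clean run, no cached embedding is stale.

For $t\ge1$, at least half of the current entries were present at step $t-1$. So $J_t\in K_t$ has conditional probability at least $e^{-1/4}/2>1/3$.

Take $W=\lceil32\log(4T)\rceil$. The number of marked selections in a window dominates a binomial variable of mean $(W-1)/3\ge W/4$. It is below $W/8$ with probability at most $e^{-W/32}\le1/(4T)$. Also $\pi^t(K_t)\le2c/(m-1)\le\gamma$.

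Thus, with probability at least $1/2$, the run is clean and every complete window has $\sum Y_t\ge W/8-\gamma W=2\gamma W$. Apply Lemma 7 with $\nu=1$. ∎

## 8 Proof of Theorem 2

*Proof of (a).* The bound $\mathrm{Err}_T\le G^2$ is immediate, so it suffices to obtain the term $B/b$. We apply Lemma 6, conditioning on $\theta_t$ and the whole cache. Define the bounded vectors
$$A_i(\theta,j)=\mathbf 1\{j\ne y_i\}\,e^{\ell_{ij}}\,\big(1,\ \nabla\ell_{ij}-\nabla\ell_{iy_i}\big).$$
Let $(v_0,v)$ be their mean over the corpus and $(\hat v_0,\hat v)$ their mean over the cache. Put $D=v_0+e^{\ell_{iy_i}}/m$ and $\hat D=\hat v_0+e^{\ell_{iy_i}}/m$.

We have $\nabla\mathcal L_i=v/D$. By the staleness bound, the mean update for query $i$ is $\hat v/\hat D+O(\eta k+2^{-B})$. Moreover,
$$\frac{\hat v}{\hat D}-\frac vD=\frac{\hat v-v}{D}+\frac{\hat v}{\hat D}\cdot\frac{D-\hat D}{D},$$
where $D\ge e^{-\beta}$ and $\|\hat v/\hat D\|\le G$. It remains to bound the mean squared distance between the two means at $\theta_t$.

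Let $t_0=\max(0,t-k+1)$. Condition on $\theta_{t_0}$, all queries, and the documents in cohorts before $t-k+1$. The $c$ current documents remain independent and uniform.

A *transcript* lists, for each step $t_0,\dots,t-1$, either the position of the selected entry and the rounded value of $\log\hat p$, or the fact that no entry was eligible. When some entry is eligible,
$$1+(m/c)e^{-2\beta}\le1/\hat p\le1+me^{2\beta}.$$
So $\log\hat p$ lies in a fixed interval of length at most $4\beta+\log c$. The logarithm of the number of transcripts is therefore $O(k(B+\log c))=O(kB)$.

Replaying (2) along a fixed transcript gives a parameter vector that depends on fewer than $k$ of the current entries. These contribute $O(k/c)$ to the difference of the means. The remaining entries are independent of that vector.

We use the Hilbert-space Hoeffding inequality [13]: a sum of at most $c$ independent centered vectors, each of norm at most $R$, has norm at least $s$ with probability at most $2e^{-s^2/(2cR^2)}$. Taking a union bound over transcripts and integrating the tail gives mean squared distance
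$$O\big(kB/c+k^2/c^2\big)=O(B/b).$$
Since $4^{-B}\le1/b$, Lemma 6 completes the proof. ∎

*Proof of (b).* Let $n=8cT^2$ and $r=\min\{b,\lfloor B/(7\log_2(cT))\rfloor\}\ge1$.

**The instance.** Take $\mathcal N=\{\pm1\}^{n\times r}$, and call the coordinates $\xi_{il}(j)$ of a document its *features*. Set
$$e^{a_{ij}}=1+\sum_{l=1}^r\lambda_l\,\xi_{il}(j),\qquad\lambda_l=\frac{(4c)^{-l}}n.$$
Then $\sum_l\lambda_l\le1/(3n)$ and $|a_{ij}|\le1/n$. The logits (3) are realized by a regular instance with $\beta=4$:
$$\phi_Q(q_i)=\tfrac12(\mathbf e_i,1,\ell_{iy}),\quad\phi_D(z_j)=\tfrac12\big((a_{ij})_i,\psi_j,0\big),\quad\phi_D(z_y)=\tfrac12(0,0,1).$$
Flipping $\xi_{i1}$ changes a document's probability under $\pi_i^0$ but under no other $\pi_{i'}^0$. Some pair of documents related by this flip survives the deletion of any one document. So the hypothesis of Lemma 8 holds.

**Decoding.** Let $D_{tl}$ be the sum of $\xi_{i_tl}$ over the cache at step $t$. When the $\psi_j$ vanish at all iterates,
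$$\hat Z/m=1+\frac1c\sum_l\lambda_lD_{tl}.$$
If two vectors of sums first differ at index $l$, the corresponding values of $\sum_l\lambda_lD_{tl}$ differ by at least
$$\lambda_l-2c\sum_{l'>l}\lambda_{l'}\ge\lambda_r/3.$$
Since $e^{f}+\hat Z\le2m$, the values of $\log\hat p$ differ by at least $\lambda_r/(6c)\ge(cT)^{-7r}\ge2^{-B}$. Thus $x_t$ and the rounded weight determine every $D_{tl}$.

**Marking.** Let $k'=\lfloor k/2\rfloor$ and $\sigma_{sl}=\operatorname{sign}D_{sl}$, with $\operatorname{sign}0=1$. For $t<k'$, put $K_t=\emptyset$.

For $t\ge k'$, consider the pairs $(s,l)$ with $t-k'\le s<t$. Discard one if their number is even. The remaining number $R$ is odd, and $rk/6\le R\le c/2$. Mark $j$ if most of the $R$ *votes* $\sigma_{sl}\,\xi_{i_sl}(j)$ equal $+1$. Apply Lemma 8 with this rule.

**The drift.** With probability at least $3/4$, the run is clean and its queries are distinct. Condition on this event and on the queries. All features of all entries are then independent uniform signs.

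Fix $t\ge k'$. The distribution $\pi^t$ depends only on the features of query $i_t$, so $\pi^t(K_t)=1/2$. For the same reason, the selected position is independent of the features used in the votes. It is uniform by symmetry.

For a fixed entry, the $R$ votes are independent. A vote from a step before the entry arrived is fair. Any other vote equals $+1$ with probability
$$\frac12+\frac{\mathbb E|D_{sl}|}{2c}\ge\frac12+\frac1{3\sqrt c},$$
by Khintchine's inequality $\mathbb E|D_{sl}|\ge\sqrt{c/2}$. At least half of the entries were present at all $k'$ earlier steps.

For $\frac12\le p\le\frac12+\frac1{3\sqrt c}$,
$$\frac{d}{dp}\Pr[\mathrm{Bin}(R,p)>R/2]=R\binom{R-1}{\frac{R-1}2}\big(p(1-p)\big)^{\frac{R-1}2}\ge\sqrt{\frac R2}\Big(1-\frac{2R}{9c}\Big)\ge0.6\sqrt R.$$
Therefore $\mathbb EY_t\ge0.1\sqrt{R/c}\ge\mu$, where $\mu=0.04\sqrt{r/b}$.

**Concentration.** Each $Y_t$ lies in $[-\frac12,\frac12]$. It depends only on the features of queries $i_{t-k'},\dots,i_t$ and on the sampling noise at step $t$. Hence the $Y_t$ in one residue class modulo $k$ are independent.

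Take $W=kN$ with $N=\lceil8\mu^{-2}\log(8T)\rceil$. Within a window, the sum over a residue class has mean at least $(N-1)\mu\ge N\mu/2$. By Hoeffding's inequality, it is below $N\mu/4$ with probability at most $e^{-N\mu^2/8}\le1/(8T)$. There are at most $T$ such sums.

With total probability at least $1/2$, every complete window therefore has $\sum Y_t\ge\mu W/4$. Set $\gamma=\mu/8$ and $\nu=1$. We have $e^2/m\le\gamma$ and $W=O(c\log T)$, so Lemma 7 applies. The stalling level is $\gamma^2/4=\Omega(r/b)$. ∎

## 9 Proofs of Theorems 3 and 4

*Proof of Theorem 3(a).* Implement the selection by rejection. Repeatedly propose a uniform entry, reveal its document, and accept it with probability $e^{\tilde\ell_a-\beta}\ge1/Q$, where $Q=e^{2\beta}$. This leaves the law of the algorithm unchanged.

Let $\mathcal F_t$ contain the queries, proposals, revealed documents and acceptance decisions before step $t$. It determines $\theta_0,\dots,\theta_t$. Given $\mathcal F_t$, the unrevealed documents are independent and uniform.

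The number $V_t$ of revealed current entries is at most the number of proposals in the last $k-1$ steps. Each step's count is dominated by a geometric variable of mean $Q$. So $\mathbb EV_t^2\le2Q^2k^2$.

Compare step $t$ with an ideal step, in which each proposed entry is given a new uniform document, embedded with its cohort's parameters. The two can be coupled until an already revealed entry is proposed. They differ with conditional probability at most
$$\sum_{l\ge0}(1-1/Q)^l\,\frac{V_t+l}{c}\le\frac{QV_t+Q^2}{c}.$$
The ideal output is within $4\varepsilon$ of $p_i(\theta_t)$ by the staleness bound. Thus $\mathbb E\|e_t\|^2=O(k^2/c^2+\eta^2k^2)$, and Lemma 6 applies. ∎

The two lower bounds use an explicit construction with one query. Fix $\mathcal H\subseteq\mathcal N$, give each $j\in\mathcal H$ its own coordinate $u_j$, and let $1/\gamma$ be an integer.

Fix a smooth $\Lambda$ with $\Lambda(v)=v$ for $|v|\le1/8$ and $\Lambda(v)=0$ for $|v|\ge1/4$. Define
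$$P(x)=\eta\gamma\sum_{l\ge1}\Lambda\Big(\frac x{\eta\gamma}-l\Big),\qquad
\psi_j=\begin{cases}P(x)\,\Lambda'(u_j/\eta+1)+\eta\Lambda(u_j/\eta),&j\in\mathcal H,\\ P(x),&j\notin\mathcal H.\end{cases}$$
These functions have values $O(\eta)$, gradients $O(1)$ and Hessians $O(1/(\eta\gamma))$. They are admissible for small $\eta$, and the same Hessian bound holds for all logits. Put
$$K_t=(\mathcal N\setminus\mathcal H)\cup\{J_0,\dots,J_{t-1}\}.$$

**Lemma 9.** *Suppose a clean run satisfies, for all $t<T$,*

$$2(1-\omega_t)+\pi^t(K_t)+\big(\max_j\pi^t_j\big)^{1/2}\le\frac{\gamma}{8T}.\tag{7}$$

*Then (6) and its accompanying conditions on $\omega_t,Y_t,\chi_t$ hold with $\nu=\gamma$.*

*Proof.* As long as $|x_t|\le1$, we show by induction that $\theta_t$ is within $t\eta\gamma/(8T)$ of a reference point of the following form. Its $x$-coordinate lies in $\eta\gamma\mathbb Z$. Its coordinate $u_j$ is $-\eta$ if $j\in K_t$ and 0 otherwise.

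Suppose this holds at step $t$. Then $\nabla\psi_j=\mathbf e_{u_j}$ for $j\notin K_t$, and $\nabla\psi_j=\chi_t\mathbf e_x$ for $j\in K_t$. Here $\chi_t=P'(x_t)$ is 1 if the reference $x$-coordinate is positive and 0 otherwise. Equation (5) now gives (6), and (7) gives the bounds on $\omega_t$ and $Y_t$.

Adding $-\eta(\nabla\psi_{J_t}-\gamma\mathbf e_x)$ to the reference point gives a valid reference point for step $t+1$. The actual step differs from this vector by at most
$$\eta\Big(2(1-\omega_t)+\Big\|\sum_j\pi_j^t\nabla\psi_j\Big\|\Big).$$
The vectors $\mathbf e_{u_j}$ are orthonormal, so (7) bounds this by $\eta\gamma/(8T)$. ∎

*Proof of Theorem 3(b).* Take $\mathcal H=\mathcal N$, $a_j=0$, $\beta=1$ and $\gamma=1/(3072b)$. Since $\pi_j^t\le2/(m-1)$ and $|K_t|\le T$, condition (7) holds on all clean runs when $m$ is large. We also take $m$ large enough that the run is clean with probability at least $3/4$, and condition on this event.

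Each entry is selected with conditional probability at least $1/(2c)$. We may therefore generate the selections with independent fair coins. On heads, select a uniform position, independently of everything else. On tails, use the residual distribution.

Let $H=\max(1,\lfloor k/4\rfloor)$, so that $H\ge k/8$. Divide time into blocks of $2H$ steps. In each block, $b(k-2H+1)\ge c/2$ entries are present throughout. Let $X\le H$ count those selected on heads in both halves of the block. Each such entry gives a distinct step with $J_t\in K_t$.

The variables $X$ are independent across blocks, and
$$\mathbb EX\ge\frac c2\Big(1-\Big(1-\frac1{2c}\Big)^H\Big)^2\ge\frac c2\Big(\frac H{4c}\Big)^2\ge\frac H{256b}.$$

Let a window consist of $N=\lceil2048\,b\log(4T)\rceil$ blocks, so $W=2HN$. Apply the Chernoff bound to the variables $X/H$. A window has fewer than $W/(1024b)=3\gamma W$ marked selections with probability at most $e^{-N/(2048b)}\le1/(4T)$.

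With total probability at least $1/2$, every complete window thus has $\sum Y_t\ge2\gamma W$. Since $\gamma W=O(k\log T)$, Lemmas 9 and 7 give stalling at level $\gamma^2/4$. ∎

*Proof of Theorem 4.* Let $\gamma=1/\lceil24/\zeta\rceil$. For large $m$, choose $\mathcal H$ with
$$\frac{1+\zeta/4}h\le\frac{|\mathcal H|}m\le\frac{1+\zeta/2}h.$$
This is possible because $1/h\le1-\zeta$. Set $a_j=0$ on $\mathcal H$ and $a_j=-A$ elsewhere, where $A=\log(128hT/\gamma)$. Take $\beta=A+1$.

At every $\theta$, a negative has probability at most $e^{O(\eta)}/|\mathcal H|$, and the positive has probability at most $e^{2\gamma}/|\mathcal H|$. Both numerators are at most $1+\zeta/4$. Hence the peakedness and hubness are at most $h$.

We also have $\pi^t(\mathcal N\setminus\mathcal H)\le2he^{-A}=\gamma/(64T)$ and $\max_j\pi_j^t\le2h/m$. For large $m$, condition (7) therefore holds on all clean runs, and the run is clean with probability at least $3/4$.

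Take $W=\lceil8c/\zeta+32\zeta^{-2}\log(4T)\rceil$. The number of arrivals from $\mathcal H$ in a window is binomial or Poisson. Its mean is at most
$$(1-\zeta)(1+\zeta/2)W\le(1-\zeta/2)W.$$
By Bernstein's inequality, it exceeds $(1-\zeta/4)W$ with probability at most $e^{-\zeta^2W/32}\le1/(4T)$.

On a clean run, an unmarked selection is the first use of a document in $\mathcal H$. That document was either held at the start of the window or arrived during it. So, with probability at least $1/2$ and whatever the sampler does, every complete window contains at least
$$W-c-(1-\zeta/4)W\ge\zeta W/8\ge3\gamma W$$
marked selections. This gives $\sum Y_t\ge2\gamma W$.

Finally, $\gamma W=O(c+\zeta^{-1}\log T)$. Lemmas 9 and 7 give stalling at level $\gamma^2/4=\Omega(\zeta^2)$. ∎

## 10 Proof of Theorem 5

*Proof.* For each cohort $s$ and document $j$, the initial clocks form a Poisson process of rate $b/m$ on $[0,1]$. These processes are independent. Extend each to $[0,\infty)$, and call the algorithm that uses all these entries the *ideal run*. The two runs agree until the ideal run selects an entry whose initial clock exceeds 1.

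**The ideal run.** Let $\mathcal F_t$ contain the queries, selected pairs $(s,j)$ and values of $\tau$ before step $t$. Together with $i_t$, it determines the weight $w_t(s,j)$ of each of the $km$ current pairs. Put
$$v_t(s,j)=\frac{km\,w_t(s,j)}{\sum_{s',j'}w_t(s',j')},\qquad E_t=\tau_t\,\frac bm\sum_{s,j}w_t(s,j).$$

We claim that, given $\mathcal F_t$, the remaining clocks of the current pairs are independent Poisson processes of rate $b/m$. This is the soft local time argument [14].

Suppose the claim holds at step $t$. After division by the weights, the processes have rates $(b/m)w_t(s,j)$, and $\tau_t$ is their first arrival. Given $\mathcal F_t$ and $i_t$, the variable $E_t$ is therefore standard exponential. Independently of $E_t$, pair $(s,j)$ is selected with probability $v_t(s,j)/(km)$. By the strong Markov property, the processes after $\tau_t$ are again independent Poisson processes. Multiplying them by the weights gives the updated clocks, which proves the claim at step $t+1$.

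By the staleness bound, $v_t(s,j)$ is within a factor $e^{2\varepsilon}$ of $m\,p_{i_tj}(\theta_t)$. Thus $\|e_t\|\le4\varepsilon\beta M=2G\varepsilon$. Lemma 6 bounds the error of the ideal run by the first three terms of the theorem. The same comparison gives
$$v_t(s,j)\le\bar\kappa,\qquad\mathbb E[v_t(s,j)\mid\mathcal F_t]\le\bar h.$$

**The coupling.** Step $t$ subtracts $\tau_tw_t(s,j)=E_tv_t(s,j)/c$ from the clocks of pair $(s,j)$. If this pair is selected at step $t$, the selected entry therefore had initial clock
$$\frac1c\sum_{t'=\max(s,0)}^tE_{t'}v_{t'}(s,j).$$
This sum has at most $k$ terms.

Let $\vartheta=1-\sqrt{\bar h/b}$ and $\lambda=\vartheta/\bar\kappa$. Integrating over $E_t$ and using $\lambda v_t\le\vartheta$, we obtain
$$\mathbb E[e^{\lambda E_tv_t}\mid\mathcal F_t]=\mathbb E\Big[\frac1{1-\lambda v_t}\,\Big|\,\mathcal F_t\Big]\le\exp\Big(\frac{\lambda\bar h}{1-\vartheta}\Big),\qquad
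\mathbb E[v_te^{\lambda E_tv_t}\mid\mathcal F_t]\le\frac{\bar h}{1-\vartheta}\le b.$$

The probability that step $t$ selects an entry with initial clock above 1 is consequently
$$\sum_{s,j}\frac1{km}\,\mathbb E\Big[v_t(s,j)\,\mathbf 1\Big\{\sum_{t'}E_{t'}v_{t'}(s,j)>c\Big\}\Big]\le b\exp\Big(-\lambda c+\frac{k\lambda\bar h}{1-\vartheta}\Big)=b\,e^{-c\vartheta^2/\bar\kappa}.$$
The last equality uses $k\bar h=c(1-\vartheta)^2$.

The two runs therefore differ with probability at most $Tb\,e^{-c\vartheta^2/\bar\kappa}$. Since $\|\nabla\mathcal L\|^2\le G^2$ everywhere, this event contributes at most the fourth term. ∎
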